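\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,mathrsfs,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}

\begin{document}

\title{Sharp Limits on the Link from Risk Aversion to Consolidation in Coalitional Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang showed that risk aversion makes certain coalitional games more ``centripetal'', and interpreted this as a drift of stable partitions towards consolidation. We test the interpretation by counting regimes: partitions that are the only stable one somewhere along a centripetal chain of positive $n$-player games. Steady consolidation would allow $n$ regimes. We prove that there are at most $2^n-n$, and that this ceiling is asymptotically attained under strong stability. It is attained in Yang's mean--standard deviation model, with identical players and suitably chosen synergy factors arbitrarily close to one. Nearly half of the changes of regime can lead from two coalitions to about $n/\log_2 n$ coalitions. In the same model, weak stability does force consolidation from regime to regime, and the maximum count is exactly $n$. Under medium stability the maximum is $O(\kappa n)$, where $\kappa$ bounds the ratio between synergy factors. This is sharp up to a factor $\kappa^{o(1)}$ when $2\leq\kappa\leq 2^{\sqrt n}$.

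\vspace*{3mm}\noindent{\bf Keywords: }Coalitional Game; Stable Partition; Centripetality; Risk Aversion; Lower Bound

\vspace*{.1in}\noindent{\bf JEL Code: }C71
\end{abstract}

\newpage

\section{Introduction}\label{introduction}

Farmers pool harvests and insurers pool claims partly because a large group can average out its members' luck. One might therefore expect a population that grows more afraid of risk to settle into ever fewer groups. Our purpose is to find out how much of this expectation can be turned into a theorem.

The closest result is that of Yang \cite{Y23b}, who built on the core-based study of Yang and Li \cite{YL20} and proposed the implications
\begin{equation}\label{logic}
\mbox{Risk Aversion}\;\;\Longrightarrow\;\;\mbox{Centripetality}\;\;\Longrightarrow\;\;\mbox{Consolidation}.
\end{equation}
A game becomes more centripetal when its values are multiplied by factors that increase with the coalition. Theorem 1 of \cite{Y23b} shows that this helps a partition to resist fission and hinders it from resisting fusion. The step from there to ``more consolidated'' stable partitions is made with a schematic figure, along with a caution that partitions are not totally ordered. We do not dispute that theorem. We ask how far the last step can be made formal.

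To avoid choosing among several stable partitions, we consider only unambiguous predictions. Call a partition a {\em regime} if it is the only stable partition of some game in the chain under study. If the number of coalitions fell from each regime to the next, $n$ players could pass through at most $n$ regimes. Centripetality does impose a ceiling, which Theorem~\ref{t-ceiling} puts at $2^n-n$. Our main result, Theorem~\ref{t-strong}, shows that this ceiling is asymptotically exact.

The construction lies within the first of Yang's two risk models. Players have independent and identically distributed inputs, each coalition scales its total input by a synergy factor, and rewards equal the mean less a multiple of the standard deviation. We give single players the factor one, so that they are identical when alone. Only the degree of risk aversion varies. Let $\kappa>1$ bound the ratio of any two synergy factors. For the three stability notions of Yang \cite{Y23a}, we obtain the following bounds on the largest possible number of regimes.

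\begin{center}
\begin{tabular}{llll}
\toprule
Stability & Lower bound & Upper bound & Theorems\\
\midrule
strong & $(1-O(n^{-1/2}))\cdot 2^n$ & $2^n-n$ & \ref{t-ceiling}, \ref{t-strong}\\
medium & $\kappa n\cdot 2^{-O(\sqrt{\log\kappa})}$, if $2\leq\kappa\leq 2^{\sqrt n}$ & $2+(2+\sqrt 2)\kappa n$ & \ref{t-medium}, \ref{t-counter}\\
weak & $n$ & $n$ & \ref{t-weak}\\
\bottomrule
\end{tabular}
\end{center}

Under strong stability, rising risk aversion can replace two coalitions by about $n/\log_2 n$ coalitions, and do so $(1/2-o(1))\cdot 2^n$ times. That construction leaves gaps between some regimes in which nothing is strongly stable. A simpler one, Proposition~\ref{p-schedule}, has no gaps between its regimes and reaches half the ceiling. Under weak stability the conclusion of~(\ref{logic}) is literally true: between regimes, every player whose coalition changes moves to a larger one. An example shows that this is a property of the risk model and does not follow from centripetality. All our lower bounds are worst-case results, with finely tuned factors and small changes in risk aversion.

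Medium stability of partitions is the $\mathbb D_{hp}$-stability of Apt and Radzik \cite{AR06}. Genicot and Ray \cite{GR03} found that risk sharing can be non-monotone in the need for insurance, in a repeated model with self-enforcing agreements. Blier-Wong and Lauzier \cite{BL26} showed that pure pooling under convex risk measures gives totally balanced games; there, no synergy factors obstruct the grand coalition. Counting the solutions met along a parameter is a familiar question in parametric optimization; see Carstensen \cite{C83}. Our construction for medium stability uses a binary counter, an idea in the tradition of Klee and Minty \cite{KM72}. We know of no earlier bounds on the number of regimes along centripetal chains.

Section~\ref{setting} gives the definitions and Section~\ref{ceiling} the general ceiling. Sections~\ref{losses} and~\ref{strong} treat strong stability, Section~\ref{weak} weak stability, and Section~\ref{medium} medium stability. Section~\ref{conclusion} concludes.

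\section{Stability, Pools, and Regimes}\label{setting}

Let $N$ be a set of $n$ players. A game assigns a value $v(C)>0$ to every coalition, that is, every nonempty $C\subseteq N$. The worth of a family $\cP$ of disjoint coalitions is $v(\cP)\equiv\sum_{C\in\cP}v(C)$. A {\em split} of $C$ is a partition of $C$ into at least two coalitions. An {\em imputation} of $C$ is a vector $x\in\mathbb R^C$ with $x(C)=v(C)$ and $x(i)\geq v(\{i\})$ for each $i\in C$, where $x(E)\equiv\sum_{i\in E}x(i)$. We call $C$
\begin{itemize}
\item {\em strongly viable} if some imputation has $x(E)\geq v(E)$ for all coalitions $E\subseteq C$;
\item {\em mediumly viable} if $v(C)\geq v(\pi)$ for every split $\pi$ of $C$;
\item {\em weakly viable} if there is an imputation $x$ such that every split of $C$ has a member $E$ with $x(E)\geq v(E)$.
\end{itemize}
Each property implies the next. A partition of $N$ is {\em fusion-resistant} if no union of two or more of its members has a value strictly above the sum of their values. It is strongly, mediumly, or weakly {\em stable} if it is fusion-resistant and all its members are viable in the corresponding sense.

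These are exactly the partitions that occur in the stable partition-allocation pairs of \cite[Definitions 1--4]{Y23a}. In particular, our weak notion is condition (9) of \cite{Y23b}. We do not use the restatement (10) there, which drops the quantifier over splits. A partition of maximum worth is mediumly stable, so mediumly and weakly stable partitions always exist.

The centripetality order of \cite{Y23b} can be written as
\[
v^1\leq_{\rm cp}v^2\quad\Longleftrightarrow\quad v^2(C)/v^1(C)\mbox{ is nondecreasing in $C$ under inclusion}.
\]
A {\em centripetal chain} is a family of games indexed by a set of reals and nondecreasing in this order. A strong, medium, or weak {\em regime} of the chain is a partition that is the only stable one, in that sense, for some game of the chain.

In the model of \cite[Section 6]{Y23b}, the inputs $\Theta(i)$ are independent and identically distributed with mean $\bar\mu>0$ and standard deviation $\bar\sigma>0$. Coalition $C$ obtains $\phi(C)\cdot\sum_{i\in C}\Theta(i)$, where $\phi(C)>0$. It values this outcome at the mean less $\bar r$ standard deviations, with $0\leq\bar r<\bar\mu/\bar\sigma$. Dividing by $\bar\mu$ and putting $r\equiv\bar r\bar\sigma/\bar\mu$ gives
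\begin{equation}\label{pool}
v_r(C)=a(C)\cdot\left(1-\frac{r}{\sqrt{|C|}}\right),\qquad a(C)\equiv\phi(C)\cdot|C|,\qquad 0\leq r<1.
\end{equation}
We call this family a {\em pool} when $\phi(\{i\})=1$ for all $i$. Its {\em spread} is $\max\phi/\min\phi$. Let $R^+(n,\kappa)$, $R^0(n,\kappa)$, and $R^-(n,\kappa)$ be the largest numbers of strong, medium, and weak regimes in an $n$-player pool of spread at most $\kappa$.

Differentiating gives the single-crossing property
\begin{equation}\label{cross}
\frac{v_r(E)}{v_r(C)}\mbox{ is strictly decreasing in $r$ if }|E|<|C|,\mbox{ and constant if }|E|=|C|.
\end{equation}
In particular, a pool is a centripetal chain, which is Proposition 1 of \cite{Y23b}.

\section{A Ceiling for All Centripetal Chains}\label{ceiling}

There are $2^{\Theta(n\log n)}$ partitions of $N$. Few of them can be regimes of one chain, because each change of regime requires a new viable coalition.

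\begin{theorem}\label{t-ceiling}
For each of the three stability notions, a centripetal chain on $n$ players has at most $2^n-n$ regimes.
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{t-ceiling}: }We first repeat the scaling argument of \cite[Theorem 1]{Y23b}, which also covers the medium notion. Suppose $v^1\leq_{\rm cp}v^2$ and let $\rho\equiv v^2/v^1$. If $x$ is an imputation of $C$ under $v^1$, then $\rho(C)x$ is one under $v^2$. For $E\subseteq C$, the inequality $x(E)\geq v^1(E)$ implies $\rho(C)x(E)\geq v^2(E)$. For a split $\pi$ of $C$, the inequality $v^1(C)\geq v^1(\pi)$ implies $v^2(C)\geq v^2(\pi)$, and the same holds with strict inequalities. Hence viability of each kind passes forward along a chain, and fusion resistance passes backward.

Let distinct partitions $\cP_1,\ldots,\cP_T$ be the only stable ones of games $v^1\leq_{\rm cp}\cdots\leq_{\rm cp}v^T$. For $j\geq 2$, the partition $\cP_j$ is fusion-resistant but not stable under $v^{j-1}$. So it has a member $C_j$ that is viable under $v^j$ and not under $v^{j-1}$. Since viability is never lost, $C_2,\ldots,C_T$ are distinct. None is a singleton, so $T-1\leq 2^n-n-1$. \qed

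\section{Nearly Additive Pools}\label{losses}

To approach the ceiling, we start from a game in which many partitions tie and then perturb it. A {\em cover} of $C$ is a system of weights $\omega(E)\geq 0$ on the coalitions $E\subsetneq C$ with $\sum_{E\ni i}\omega(E)=1$ for each $i\in C$. Its members are the coalitions of positive weight. For any function $f$ on coalitions, write $f(\omega)\equiv\sum_E\omega(E)f(E)$. The theorem of Bondareva \cite{B63} and Shapley \cite{S67} says that $C$ is strongly viable if and only if $v(C)\geq v(\omega)$ for every cover $\omega$ of $C$. Two facts follow at once from the definition of a cover.
\begin{itemize}
\item[(F1)] The total weight of a cover is strictly greater than one.
\item[(F2)] For nonempty $X\subseteq C$, the members meeting $X$ have total weight at least one. If it equals one, they all contain $X$.
\end{itemize}

Assign a {\em loss} $\ell(C)\geq 0$ to each coalition. Given $\kappa>1$, put
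\begin{equation}\label{base}
a_0(C)\equiv|C|+\delta\cdot\Big(\sum_{i\in C}\ell(\{i\})-\ell(C)\Big),
\end{equation}
where $\delta>0$ is so small that $a_0$ defines a pool of spread below $\kappa$. The loss of a partition is the sum of its members' losses. Call a cover of $C$ {\em tight} if its loss is $\ell(C)$.

\begin{lemma}\label{l-loss}
For all pools $a$ sufficiently close to $a_0$ and all sufficiently small $r\geq 0$:
\begin{itemize}
\item[(i)] of two partitions of $N$ with different losses, the one with the smaller loss has the strictly larger worth;
\item[(ii)] if $C$ has a cover of loss below $\ell(C)$, then $C$ is not strongly viable;
\item[(iii)] if $C$ has no such cover, it is strongly viable if and only if $v_r(C)\geq v_r(\omega)$ for every tight cover $\omega$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l-loss}: }By~(\ref{base}), $a_0$ is an additive function less $\delta\ell$. This gives (i) at $a=a_0$ and $r=0$, as well as $a_0(C)-a_0(\omega)=\delta\cdot(\ell(\omega)-\ell(C))$ for every cover of $C$. The covers of $C$ form a polytope, so only its vertices need be considered. There are thus finitely many comparisons, and the strict ones persist near $(a_0,0)$. \qed

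Call a partition a {\em candidate} if its loss is at most $\ell(N)$. By (i), any other partition gains from merging into $N$ and is not stable.

For a set $M$ of size $m\geq 7$, let $h\equiv\lfloor m/2\rfloor+1$ and
\[
\mathscr A(M)\equiv\{A\subseteq M:\;h<|A|\leq m-2\},\qquad \alpha(m)\equiv|\mathscr A(M)|=(1-O(m^{-1/2}))\cdot 2^{m-1}.
\]
Our first application shows that almost all two-coalition partitions can be made stable on any schedule whatever.

\begin{proposition}\label{p-schedule}
Let $n\geq 7$ and $\kappa>1$. For each $A\in\mathscr A(N)$, choose numbers $0\leq b(A)\leq d(A)\leq 1$. There are $\epsilon>0$ and a pool of spread at most $\kappa$ such that, for every $t\in[0,1]$, the strongly stable partitions of $v_{\epsilon t}$ are exactly the $\{A,N\setminus A\}$ with $A\in\mathscr A(N)$ and $b(A)\leq t\leq d(A)$.
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{p-schedule}: }Here $h=\lfloor n/2\rfloor+1$. Let $\ell(C)=0$ if $h\leq|C|\leq n-2$, let $\ell(C)=1$ if $|C|<n-h$ or $C=N$, and let $\ell(C)=2$ otherwise. Two coalitions of loss zero intersect. So the candidates are $\{N\}$ and the $\{A,N\setminus A\}$ with $A\in\mathscr A(N)$.

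Within the range of Lemma~\ref{l-loss}, $N$ is not viable, as its $h$-subsets give a cover of loss zero. Each $N\setminus A$ is viable, as by (F1) all its covers have loss above one. The tight covers of $A$ are those whose members all have size at least $h$, and such covers exist.

Start from $a_0$. In increasing order of $|A|$, reset $a(A)$ so that at $r=\epsilon b(A)$, the value $v_r(A)$ equals the maximum of $v_r(\omega)$ over the tight covers of $A$. Then reset each $a(N\setminus A)$ so that $v_r(A)+v_r(N\setminus A)=v_r(N)$ at $r=\epsilon d(A)$. No step disturbs an earlier equation. By induction, $a\to a_0$ as $\epsilon\to 0$, so Lemma~\ref{l-loss} applies on $[0,\epsilon]$ for small $\epsilon$. By~(\ref{cross}), $A$ is viable there exactly when $r\geq\epsilon b(A)$, and $\{A,N\setminus A\}$ is fusion-resistant exactly when $r\leq\epsilon d(A)$. \qed

Tiling $[0,1]$ with intervals of positive length gives $\alpha(n)$ strong regimes in any prescribed order. A strongly stable partition then exists throughout $[0,\epsilon]$, and it is unique except at finitely many points.

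\section{Strong Stability Reaches the Ceiling}\label{strong}

Proposition~\ref{p-schedule} obtains one regime from each complementary pair of coalitions. To reach the ceiling we need two. We shall let one side of the pair become viable while the other is still in pieces, and then let the pieces merge.

\begin{theorem}\label{t-strong}
Let $n=m+z_1+\cdots+z_k$ with integers $m\geq 7$, $k\geq 2$, and $z_j\geq 2$. Put
\[
J\equiv\alpha(m)\cdot\prod_{j=1}^k(2^{z_j}-2).
\]
For every $\kappa>1$, there are a pool of spread at most $\kappa$ and levels $r_1<\cdots<r_{2J}$ such that each $v_{r_i}$ has exactly one strongly stable partition. These $2J$ partitions are distinct. They have $k+2$ members for odd $i$ and two members for even $i$.
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{t-strong}: }Divide $N$ into a set $M$ of size $m$ and districts $Z_1,\ldots,Z_k$ of sizes $z_1,\ldots,z_k$. Let $Z$ be the union of the districts. Call $S\subseteq Z$ {\em mixed} if both $S$ and $Z\setminus S$ meet every district. Throughout the proof, $H$ denotes an $h$-subset of $M$ with $h=\lfloor m/2\rfloor+1$, $A$ a member of $\mathscr A(M)$, and $S$ a mixed set. We write $D\equiv M\setminus A$ and $T\equiv Z\setminus S$. There are $J$ pairs $(A,S)$. Assign the following losses.
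\begin{center}
\begin{tabular}{ll}
\toprule
Coalition & Loss\\
\midrule
$H$ & $0$\\
$H\cup S$, $\;A\cup S$, or a nonempty subset of one district & $1$\\
$D$ & $k+2$\\
$D\cup T$ & $2k+2$\\
$N$ & $2k+3$\\
any other & $2k+4$\\
\bottomrule
\end{tabular}
\end{center}
We work within the range of Lemma~\ref{l-loss}, and ``viable'' means strongly viable.

\medskip\noindent{\em Step 1: the candidates.} Consider a candidate other than $\{N\}$. It has no member from the last two rows. At most one member contains a majority of $M$. At most one meets $M$ in a set of type $D$, since two would lose at least $2k+4$. Neither kind contains all of $M$, so there is one of each, and their traces on $M$ are complementary. The first is therefore some $A\cup S$, and the other members partition $D\cup T$ with total loss at most $2k+2$. If the member containing $D$ meets $Z$, it exhausts this allowance and must be $D\cup T$. Otherwise it is $D$, and $T$ is divided into at most $k$ sets, each within a district. So the candidates are $\{N\}$ and
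\[
\cP(A,S)\equiv\{A\cup S,\;D,\;T\cap Z_1,\ldots,T\cap Z_k\},\qquad \cQ(A,S)\equiv\{A\cup S,\;D\cup T\}.
\]
All have loss $2k+3$. The candidates strictly coarser than $\cP(A,S)$ are $\cQ(A,S)$ and $\{N\}$, because adding any $T\cap Z_j$ to $S$ gives a set that is not mixed.

\medskip\noindent{\em Step 2: the covers.} The sets $H$, equally weighted, and the $k$ districts form a cover of $N$ with loss $k$. So $N$ is not viable. Every sub-coalition of $D$ has loss at least $\ell(D)$, so $D$ is viable by (F1). The same reasoning applies to subsets of a district.

Call $D,T\cap Z_1,\ldots,T\cap Z_k$ the pieces of $D\cup T$. By the table, each coalition $E\subseteq D\cup T$ satisfies
\begin{equation}\label{pieces}
\ell(E)\geq(k+2)\cdot{\bf 1}(E\cap D\neq\emptyset)+\sum_{j=1}^k{\bf 1}(E\cap Z_j\neq\emptyset).
\end{equation}
By (F2), every cover of $D\cup T$ has loss at least $2k+2$. In a tight cover, each member is a union of pieces and satisfies~(\ref{pieces}) with equality. But a union of at least two pieces, other than $D\cup T$ itself, has loss $2k+4$. So the only tight cover is the split into pieces. Hence $D\cup T$ is viable if and only if its value is at least
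\[
\psi_r(A,S)\equiv v_r(D)+\sum_{j=1}^kv_r(T\cap Z_j).
\]

Every coalition meeting $S$ has loss at least one, so every cover of $A\cup S$ has loss at least one. In a tight cover, the members missing $S$ have loss zero. By (F2), the others contain $S$ and have loss one. Since $k\geq 2$, the set $S$ does not lie within a district. Therefore
\begin{equation}\label{tight}
\mbox{tight covers of $A\cup S$ use only sets $H$, $\;H\cup S$, and $A'\cup S$ with $A'\in\mathscr A(M)$, $A'\subsetneq A$}.
\end{equation}
The values of $H$ and $H\cup S$ will not depend on the choice of $H$. Spread weight one evenly over the sets $H\cup S$ with $H\subset A$, and weight $|A|/h-1$ evenly over the sets $H\subset A$. This is a cover of $A\cup S$, with value
\[
\theta_r(A,S)\equiv v_r(H\cup S)+(|A|/h-1)\cdot v_r(H).
\]

\medskip\noindent{\em Step 3: the dates.} Starting from $a_0$, add $\epsilon\xi(S)$ to each $a(H\cup S)$ and $\epsilon\zeta(A)$ to each $a(M\setminus A)$, with $\xi$ and $\zeta$ to be chosen. The affine function
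\[
r\mapsto\theta_r(A,S)+\psi_r(A,S)-v_r(N)
\]
equals $\epsilon\cdot(\xi(S)+\zeta(A))$ at $r=0$. When $\epsilon=0$, its slope is some $-c(A,S)<0$, by~(\ref{cross}). So its root $\tau(A,S)$ satisfies
\begin{equation}\label{dates}
\lim_{\epsilon\to 0}\frac{\tau(A,S)}{\epsilon}=\frac{\xi(S)+\zeta(A)}{c(A,S)}.
\end{equation}
Let $\Gamma\equiv 3\max c/\min c$. Choose $\xi(S)\in(0,1)$ and $\zeta(A)\in(\Gamma^{m-|A|},\Gamma^{m-|A|}+1)$ so that the limits in~(\ref{dates}) are distinct. This is possible because they are distinct linear forms in $(\xi,\zeta)$. By the choice of $\Gamma$, a smaller $|A|$ gives a larger limit. Thus, for small $\epsilon$, the dates $\tau(A,S)$ are positive and distinct, and
\begin{equation}\label{order}
\tau(A',S)>\tau(A,S)\qquad\mbox{whenever }A'\subsetneq A.
\end{equation}

Now take $\eta>0$ small relative to $\epsilon$. Reset $a(A\cup S)$ and $a(D\cup T)$ so that, with $\tau=\tau(A,S)$,
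\begin{equation}\label{reset}
v_{\tau-\eta}(A\cup S)=\theta_{\tau-\eta}(A,S),\qquad v_\tau(D\cup T)=\psi_\tau(A,S).
\end{equation}
Each of these coalitions belongs to just one pair $(A,S)$ and appears in no $\theta$ or $\psi$, so the equations are compatible. Let $d=d(A,S)$ be the root of $v_r(\cQ(A,S))-v_r(N)$. It equals $\tau$ when $\eta=0$. By~(\ref{cross}), $d>\tau$ when $\eta>0$, and $d\to\tau$ as $\eta\to 0$.

Choose first $\epsilon$ and then $\eta$ small enough that the $J$ intervals
\[
I(A,S)\equiv[\tau(A,S)-\eta,\;d(A,S)]
\]
are disjoint, that Lemma~\ref{l-loss} applies on all of them, and that the spread is at most $\kappa$. This is possible because $a\to a_0$ and all dates tend to zero.

\medskip\noindent{\em Step 4: the stable partitions.} We claim that, within the range of Lemma~\ref{l-loss}, $\cP(A,S)$ is stable exactly on $[\tau-\eta,\tau]$ and $\cQ(A,S)$ exactly on $[\tau,d]$.

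For necessity, use~(\ref{cross}) and~(\ref{reset}). Viability of $A\cup S$ requires $r\geq\tau-\eta$. The pieces of $D\cup T$ gain from merging when $r>\tau$, while $D\cup T$ is not viable when $r<\tau$. Finally, $\cQ(A,S)$ gains from merging when $r>d$.

For sufficiency, let $r\in I(A,S)$. Choose $x$ on $A\cup S$ with $x(i)=v_r(H)/h$ for $i\in A$ and $x(S)=v_r(H\cup S)-v_r(H)$. Then $x$ agrees with $v_r$ on the sets $H$ and $H\cup S$. For $A'$ as in~(\ref{tight}), the order~(\ref{order}) and the disjointness of the intervals give $r<\tau(A',S)-\eta$. Hence
\[
v_r(A'\cup S)<\theta_r(A',S)=x(A'\cup S).
\]
By~(\ref{tight}), every tight cover of $A\cup S$ therefore satisfies
\[
v_r(\omega)\leq x(A\cup S)=\theta_r(A,S)\leq v_r(A\cup S),
\]
and $A\cup S$ is viable. By Step 2, the pieces are viable, and so is $D\cup T$ when $r\geq\tau$. By Lemma~\ref{l-loss}(i), a profitable merger would have to lead to a coarser candidate. None is available, because
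\[
v_r(\cP(A,S))\geq v_r(\cQ(A,S))\;\mbox{ for }r\leq\tau,\qquad v_r(\cQ(A,S))\geq v_r(N)\;\mbox{ for }r\leq d.
\]
This proves the claim.

As $\{N\}$ is not stable and the intervals are disjoint, $\cP(A,S)$ is the only stable partition on $(\tau-\eta,\tau)$ and $\cQ(A,S)$ the only one on $(\tau,d)$. Take one level from each of these $2J$ intervals. \qed

\begin{corollary}\label{c-strong}
Uniformly in $\kappa>1$,
\[
(1-O(n^{-1/2}))\cdot 2^n\leq R^+(n,\kappa)\leq 2^n-n.
\]
There are also pools of spread at most $\kappa$ in which, as $r$ rises, a strong regime with two coalitions is followed by one with $(1-o(1))\cdot n/\log_2n$ coalitions on $(1/2-o(1))\cdot 2^n$ occasions.
\end{corollary}

\noindent{\bf Proof of Corollary~\ref{c-strong}: }We have $2J=2^n\cdot(1-O(m^{-1/2}))\cdot\prod_j(1-2^{1-z_j})$. For the first claim, take $k=2$ with $m,z_1,z_2$ nearly equal, and use Theorem~\ref{t-ceiling}. For the second, take $m=\lceil\sqrt n\,\rceil$ and $k=\lfloor(n-m)/\lceil\log_2n\rceil\rfloor$, with every $z_j\geq\log_2n$. The product is then at least $1-2k/n=1-o(1)$, and there are $J-1$ changes of the stated kind. \qed

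\section{Weak Stability and True Consolidation}\label{weak}

Weak stability is easy to satisfy, so uniqueness under it carries much information. In a pool, it is enough to deliver the conclusion of~(\ref{logic}).

\begin{theorem}\label{t-weak}
In a pool, let $\cP$ and $\cQ$ be the only weakly stable partitions at $r$ and at $r'>r$. If $B\in\cP$ and $D\in\cQ$ intersect and differ, then $|D|>|B|$. Consequently, $\cQ=\cP$ or $|\cQ|<|\cP|$. Moreover, $R^-(n,\kappa)=n$ for every $\kappa>1$.
\end{theorem}

The lower bound uses a device that we shall need again. Partition $N$ into {\em atoms}, each a singleton or a pair, and fix $a(E)>2$ for each pair atom $E$. Choose some {\em designated} coalitions, each a union of at least two atoms, and give each a date $\beta(C)>0$. The {\em gain} of such a $C$ is its value less the total value of its atoms. Set $a(C)$ so that the gain vanishes at $r=\epsilon\beta(C)$. Give all remaining coalitions the factor $\phi=1-\delta$, for a fixed $\delta\in(0,1)$.

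As $\epsilon\to 0$, each designated $a(C)$ tends to the sum of $a(E)$ over the atoms $E\subset C$. The gain is affine in $r$. So its value at $r=\epsilon t$, divided by $\epsilon$, tends to
\begin{equation}\label{gain}
G_t(C)\equiv\lambda(C)\cdot(t-\beta(C)),\qquad\lambda(C)\equiv\sum_{{\rm atoms}\;E\subset C}a(E)\cdot\left(|E|^{-1/2}-|C|^{-1/2}\right).
\end{equation}
Any finite list of strict inequalities between sums of the $G_t$'s thus holds for the actual gains when $\epsilon$ is small.

For fixed $t$ and small $\epsilon$, every weakly stable partition at $\epsilon t$ consists of atoms and designated coalitions. Indeed, a coalition with factor $1-\delta$ has no imputation. A pair atom could then be broken only into two singletons, and these would gain from merging.

\medskip\noindent{\bf Proof of Theorem~\ref{t-weak}: }In any game, define the surplus $s(C)\equiv v(C)-\sum_{j\in C}v(\{j\})$. Fix a player $i$ and let $C$ maximize $s$ among the coalitions containing $i$. Complete $C$ with a partition of $N\setminus C$ of maximum worth. We show that the result is weakly stable.

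Give all of $s(C)\geq 0$ to $i$, on top of the players' individual values. In any split of $C$, the member containing $i$ receives at least its value, so $C$ is weakly viable. The other members of the partition are mediumly viable, have nonnegative surplus, and cannot gain from merging among themselves. A merger involving $C$ has surplus at most $s(C)$ and is not profitable either.

Therefore, when the weakly stable partition is unique, each player's coalition is the unique maximizer of surplus among the coalitions containing that player. For $B$ and $D$ as in the theorem, $B$ has the strictly larger surplus at $r$ and $D$ at $r'$. The first comparison reads
\[
1>\frac{v_r(D)}{v_r(B)}+(|B|-|D|)\cdot\frac{1-r}{v_r(B)}.
\]
If $|D|\leq|B|$, the right-hand side is nonincreasing in $r$ by~(\ref{cross}), which contradicts the second comparison. So $|D|>|B|$.

The number of members of a partition is the sum, over players, of the reciprocal size of their coalitions. Hence $|\cQ|<|\cP|$ unless the partitions agree, and $R^-(n,\kappa)\leq n$.

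For the lower bound, let all atoms be singletons and designate $C_j\equiv\{1,\ldots,j\}$ for $2\leq j\leq n$. The slopes $\lambda(C_j)=j-\sqrt j$ increase strictly. Put $t_1=0$. Successively choose $\beta(C_j)>t_{j-1}$, and then $t_j>\beta(C_j)$ so large that $G_{t_j}(C_j)>G_{t_j}(C_l)$ for $2\leq l<j$. At $r=\epsilon t_j$, no $C_l$ with $l>j$ has an imputation. For $j\geq 2$, a partition into singletons and at most one $C_l$ with $l<j$ gains from forming $C_j$. So $\{1,\ldots,j\}$ with singletons is the only possible weakly stable partition, and one must exist. The spread is at most $\kappa$ when $\delta$ and $\epsilon$ are small. \qed

Centripetality alone does not give this consolidation. Let $N$ be the disjoint union of $A=\{a_1,\ldots,a_q\}$ and $B=\{b_1,\ldots,b_q\}$ with $q\geq 3$, and call each $\{a_j,b_j\}$ a couple. Let $v^1$ equal $1$ on singletons and couples, $q+1$ on $A$ and $B$, $(n+3)/6$ on $N$, and $1/6$ elsewhere. Let $v^2(C)=6v^1(C)$ if $C$ contains a couple and $v^2(C)=v^1(C)$ otherwise. Then $v^1\leq_{\rm cp}v^2$.

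Under $v^1$, only singletons, $A$, and $B$ have imputations, and $\{A,B\}$ is the only weakly stable partition. Under $v^2$, the couples and $N$ have imputations as well. But $N$ is not weakly viable, since each of its imputations gives every couple at most $5<6$. A partition containing $A$ or $B$ has worth at most $n+2$ and gains from merging into $N$. Separated partners also gain from merging. So the only weakly stable partition consists of the couples. Both partitions are strongly stable in their games. Thus the number of coalitions rises from $2$ to $n/2$ under all three notions at once.

\section{Medium Stability and the Spread}\label{medium}

The spread played no role in the strong and weak bounds. For medium stability it is decisive.

\begin{theorem}\label{t-medium}
For every $\kappa>1$, we have $\;n\leq R^0(n,\kappa)\leq 2+(2+\sqrt 2)\cdot\kappa n$.
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{t-medium}: }Mediumly stable partitions exist and are weakly stable. So every weak regime is a medium regime, and Theorem~\ref{t-weak} gives the lower bound.

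Put $\sigma(C)\equiv\phi(C)\sqrt{|C|}$, so that $v_r(C)=\sigma(C)\cdot(\sqrt{|C|}-r)$. The worth of a partition is affine in $r$ with slope $-\sigma(\cP)$, where $\sigma(\cP)\equiv\sum_{C\in\cP}\sigma(C)$. Let $g\equiv(2-\sqrt 2)\cdot\min\phi$. Suppose a coalition $K$ ties with a split $\pi$ of itself at some $r\in[0,1)$. Then
\[
\sigma(K)=\sum_{B\in\pi}\sigma(B)\cdot\frac{\sqrt{|B|}-r}{\sqrt{|K|}-r}\leq\sum_{B\in\pi}\sigma(B)\cdot\sqrt{\frac{|B|}{|K|}},
\]
and therefore
\begin{equation}\label{gap}
\sigma(\pi)-\sigma(K)\geq\min\phi\cdot\Big(\sum_{B\in\pi}\sqrt{|B|}-\sqrt{|K|}\Big)\geq g.
\end{equation}
The last step uses $\sum_{B\in\pi}\sqrt{|B|}\geq 1+\sqrt{|K|-1}$ and $|K|\geq 2$.

Let $\cP_1,\ldots,\cP_T$ be distinct medium regimes at $r_1<\cdots<r_T$. Each has maximum worth at its own level. Fix $1<j<T$. By the first part of the proof of Theorem~\ref{t-ceiling}, at $r_j$ the members of $\cP_{j-1}$ are viable and $\cP_{j+1}$ is fusion-resistant. Neither partition is stable there. So at $r_j$, one merger turns $\cP_{j-1}$ into a strictly better partition $\mathcal U$, and one split turns $\cP_{j+1}$ into a strictly better partition $\mathcal L$. The merger is not profitable at $r_{j-1}$, nor the split at $r_{j+1}$. Each is thus a tie at some level, and~(\ref{gap}) gives
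\[
\sigma(\mathcal U)\leq\sigma(\cP_{j-1})-g,\qquad\sigma(\mathcal L)\geq\sigma(\cP_{j+1})+g.
\]

Suppose $\sigma(\cP_{j-1})-\sigma(\cP_{j+1})\leq g$. Then $v_r(\mathcal U)-v_r(\cP_{j+1})$ is nondecreasing in $r$, and it is nonpositive at $r_{j+1}$. Likewise, $v_r(\mathcal L)-v_r(\cP_{j-1})$ is nonincreasing, and it is nonpositive at $r_{j-1}$. At $r=r_j$ we obtain the contradiction
\[
v_r(\cP_{j-1})<v_r(\mathcal U)\leq v_r(\cP_{j+1})<v_r(\mathcal L)\leq v_r(\cP_{j-1}).
\]
So $\sigma$ falls by more than $g$ over every two changes of regime. Since $0<\sigma(\cP)\leq n\cdot\max\phi$, we get $(T-2)\cdot g/2\leq n\cdot\max\phi$, which is the upper bound. \qed

The dependence on $\kappa$ is nearly optimal. We show this with a binary counter in which a carry replaces all the lower digits' coalitions by new ones.

\begin{theorem}\label{t-counter}
There is an absolute constant $c\geq 1$ such that, for every integer $m\geq 3$,
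\[
R^0\big(n,\,2^{m+c\sqrt m}\big)\geq\left\lfloor\frac{n}{m(m+2)}\right\rfloor\cdot 2^m.
\]
Consequently, $R^0(n,\kappa)\geq\kappa n\cdot 2^{-O(\sqrt{\log\kappa})}$ uniformly for $2\leq\kappa\leq 2^{\sqrt n}$.
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{t-counter}: }We use the device around~(\ref{gain}) with $\delta=1/2$, first on $m(m+2)$ players.

\medskip\noindent{\em Step 1: the coalitions.} The atoms are pairs $E_1,\ldots,E_m$ and single players $z_{ij}$ for $1\leq i,j\leq m$. For $u\in\{0,1\}^m$, designate
\[
B_i(u)\equiv E_i\cup\{z_{i1},\ldots,z_{im}\}\cup\{z_{li}:\;l>i,\;u_l=0\},\qquad K_i(u)\equiv\bigcup_{j\leq i}B_j(u),
\]
and say that both have level $i$. Each depends only on $u_{i+1},\ldots,u_m$ and determines its level and these bits. The two coincide only for $i=1$.

Put $\Lambda_0\equiv m^2$ and, successively,
\[
a(E_i)\equiv\frac{\Lambda_{i-1}}{2^{-1/2}-m^{-1/2}},\qquad\Lambda_i\equiv\Lambda_{i-1}+2^{-1/2}a(E_i).
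\]
Then $\Lambda_i/\Lambda_{i-1}=2+O(m^{-1/2})$, so $a(E_m)\leq 2^{m+c\sqrt m}$ for a suitable $c$. For small $\epsilon$, all factors lie between $1/2$ and $a(E_m)/2$, which gives the required spread.

By~(\ref{gain}), the slopes $\lambda$ of disjoint designated coalitions of levels below $i$ sum to at most $\Lambda_{i-1}$. Also, $\lambda(K_i(u))\geq\lambda(B_i(u))>\Lambda_{i-1}$, because $|B_i(u)|>m$. Choose $\mu_i$ with $\Lambda_{i-1}<\mu_i<\min_u\lambda(B_i(u))$.

\medskip\noindent{\em Step 2: the dates.} For a large $\Gamma$, let $t_i(u)\equiv\sum_{l>i}u_l\Gamma^l$ and $t(u)\equiv t_0(u)$. Set
\[
\beta(B_i(u))\equiv t_i(u)+2\Gamma^{i-1},\qquad\beta(K_i(u))\equiv t_i(u)+\left(1-\frac{\mu_i}{\lambda(K_i(u))}\right)\Gamma^i\quad(i\geq 2).
\]
Note that $0\leq t(u)-t_i(u)-u_i\Gamma^i<2\Gamma^{i-1}$. For $\Gamma$ large enough, the following hold at $t=t(u)$.
\begin{itemize}
\item[(a)] If $u_i=0$, then $G_t(B_i(u))<0$ and $G_t(K_i(u))<0$.
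\item[(b)] If $u_i=1$, then $G_t(K_i(u))>\Lambda_{i-1}\cdot(t-t_i(u))$.
\item[(c)] If $u_i=1$ and $i\geq 2$, then $G_t(B_i(u))>G_t(K_i(u))$.
\end{itemize}
For (a), compare $t$ with the dates. For (b) and (c), divide by $\Gamma^i$ and let $\Gamma\to\infty$. Then $t-t_i(u)$ and $G_t(B_i(u))$ give the limits $1$ and $\lambda(B_i(u))$, while $G_t(K_i(u))$ gives $\mu_i$ for $i\geq 2$.

\medskip\noindent{\em Step 3: the regimes.} Let $\cP$ be mediumly stable at $r=\epsilon t(u)$, with $\epsilon$ small. We show by downward induction on $i$ that its only member of level $i$ is $B_i(u)$ if $u_i=1$, and that it has none if $u_i=0$.

Assume this for the levels above $i$. Let $C\in\cP$ be $B_j(u')$ or $K_j(u')$ with $j\leq i$. Suppose $u'$ and $u$ differ at some position above $i$, and let $l$ be the highest one. If $u'_l=1$, then $\beta(C)>t_l(u)+\Gamma^l>t(u)$, so $C$ has negative gain and is not viable. If $u'_l=0$, then $C$ shares the player $z_{lj}$ with $B_l(u)\in\cP$. Both cases are impossible. Hence $u'$ agrees with $u$ above $i$, so that
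\begin{equation}\label{inside}
C\subseteq K_i(u)\qquad\mbox{and}\qquad\beta(C)\geq t_i(u).
\end{equation}
The members $B_l(u)$ with $l>i$ and $u_l=1$ are disjoint from $K_i(u)$. So $K_i(u)$ is a union of members of $\cP$, and the only possible members of level $i$ are $B_i(u)$ and $K_i(u)$.

If $u_i=0$, then (a) excludes both. Let $u_i=1$. If neither is a member, then by~(\ref{inside}) the members inside $K_i(u)$ have total $G_t$ at most $\Lambda_{i-1}\cdot(t(u)-t_i(u))$. By (b) they would gain from merging. For $i\geq 2$, (c) shows that $K_i(u)$ is worth less than its split into $B_i(u)$ and atoms. So $B_i(u)\in\cP$, which completes the induction.

The other members of $\cP$ are atoms, so $u$ determines $\cP$. Since a mediumly stable partition exists, we have $2^m$ distinct regimes.

\medskip\noindent{\em Step 4: many counters.} For $t\leq 0$, all the $G_t$'s are negative. The coalition $K_m$ consists of all the counter's players. By~(\ref{gain}), its slope strictly exceeds the total slope of any other disjoint family of designated coalitions. So there is an $L>\max_ut(u)$ such that, for $t\geq L$, the number $G_t(K_m)$ strictly exceeds the total $G_t$ of any such family.

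Take $\lfloor n/(m(m+2))\rfloor$ disjoint counters, numbered from zero, and make the leftover players singleton atoms. Add $pL$ to the dates in counter $p$. No designated coalition meets two counters. At $r=\epsilon\cdot(pL+t(u))$, fusion resistance forces each earlier counter to be fully merged, and viability keeps each later one in atoms. Step 3 applies to counter $p$ and shows that it is not fully merged. The regimes for different $(p,u)$ are therefore distinct, which proves the first claim.

For the second, put $y\equiv\log_2\kappa$ and $m\equiv\lfloor y-c\sqrt y\rfloor$. If $m\geq 3$, then $m+c\sqrt m\leq y$ and $m(m+2)\leq n$, and the first claim gives at least $2^mn/(2m(m+2))$ regimes. If $m<3$, then $\kappa$ is bounded and $R^0(n,\kappa)\geq n$ suffices. \qed

\section{Concluding Remarks}\label{conclusion}

In the mean--standard deviation model, the truth of~(\ref{logic}) depends on who may break up a coalition. When a split needs the consent of all its parts, unique predictions consolidate steadily. When any sub-coalition may leave, they can change almost as often as in the worst centripetal chain, and nearly half of the changes can be fragmentations.

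Two gaps remain. With unrestricted spread, our bounds place the maximum number of medium regimes only between $2^{(1-o(1))\sqrt n}$ and $2^n-n$. Also, if a strongly stable partition must exist throughout the interval of risk aversion under study, we reach only half the ceiling. We have not studied how to select among several stable partitions, and Theorems~\ref{t-weak} and~\ref{t-medium} do not bound the changes in such a selection.

\end{document}
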